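# ON THE COMPUTATIONAL COMPLEXITY OF THE KNAPSACK PERIODICITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unbounded knapsack problem with $n$ items and largest weight $\alpha$ becomes periodic once its right-hand side exceeds a threshold $b^*<\alpha^2$. Kannan and Monma attribute the difficulty of the problem to two tasks: finding $b^*$, and solving the right-hand sides below it. We give nearly matching lower and upper bounds for both. For each fixed $0<\varepsilon<1$, the decision problem of estimating $b^*$ within a factor $n^{1-\varepsilon}$ is $\Pi_2^p$-complete, whereas for the factor $n$ it is only NP-complete. Every right-hand side reduces in polynomial time, with the items unchanged, to right-hand sides of size at most $\alpha^2$ divided by any fixed polynomial in the input length. No superpolynomial divisor is possible under the Exponential Time Hypothesis, and the exponent 2 cannot be lowered unless P = NP.

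## 1. Introduction

The knapsack optimization problem, denoted by KSO, is: "Given positive integer weights $a_1,\dots,a_n$, positive integer profits $c_1,\dots,c_n$ and an integer $b\ge0$, find
$$F(b)=\max\{cx:\ ax\le b;\ x\ge0,\text{ integer}\}."$$
Throughout, item 1 has the largest ratio $\rho=c_1/a_1$, the largest weight is $\alpha$, and $L$ is the binary length of $(a,c)$. Let $b^*$ be the largest $b$ for which no optimal solution uses item 1. Then $F(b)=F(b-a_1)+c_1$ for all $b>b^*$. This is the periodicity property of Gilmore and Gomory [6].

Kannan and Monma [12] end their paper by observing that an efficient method for the right-hand sides up to $b^*$ gives an efficient method for all of them. With $\rho'$ the second largest ratio, they record the bounds
$$\text{(a)}\quad b^*\le \frac{c_1}{\rho-\rho'},\qquad\qquad\text{(b)}\quad b^*\le a_1(1+\alpha)-\alpha\le\alpha^2,$$
and note that $b^*$ can be found in $O(nb^*)$ time. For later bounds see [3] and [10].

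We ask how far these observations can be improved. Section 2 shows that, unless the polynomial hierarchy collapses, no bound computable in polynomial time is always within a factor $n^{1-\varepsilon}$ of $b^*$, even if knapsack problems can be solved at no cost. Section 3 determines how much the range of right-hand sides can be shortened when periodicity is replaced by an arbitrary polynomial-time reduction. Section 4 collects the results in a table.

We use the standard classes P, NP and $\Pi_2^p$. The Exponential Time Hypothesis, denoted by ETH, is used in the following equivalent form [11]: for some $\delta>0$, 3-SAT with $s$ clauses cannot be decided in time $O(2^{\delta s})$.

## 2. A proof that estimating $b^*$ is $\Pi_2^p$-complete

For a factor $\gamma=\gamma(n)\ge1$, let THRESHOLD($\gamma$) be the question: "Given $a$, $c$ and an integer $B\ge0$ such that either $b^*\le B$ or $b^*>\gamma B$, is $b^*\le B$?" Such a question belongs to a class if some language in that class answers it correctly on all the permitted inputs.

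**Theorem 1:**

(i) For every fixed $0<\varepsilon<1$, THRESHOLD($n^{1-\varepsilon}$) is $\Pi_2^p$-complete.

(ii) If $n\le\gamma(n)\le2^n$, then THRESHOLD($\gamma$) is NP-complete.

Both statements hold under deterministic many-one reductions, even when item 1 is the only item of largest ratio.

The closest earlier results concern exact computation. If $c=a$ and the weights have greatest common divisor 1, then $b^*-a_1$ is the Frobenius number. Ramírez Alfonsín [15] proved that computing this number is NP-hard. Matsubara [14] proved completeness for the second level of the hierarchy; see Rothvoss [16] for an exposition. This settles the case $\gamma=1$. For the related covering radius problems of codes and lattices, second-level hardness cannot reach the factor 2 unless the hierarchy collapses [8]. Theorem 1 shows that $b^*$ behaves very differently.

Dispersers were used for second-level inapproximability by Umans [17]. Our heavy items are indexed by local assignments, as are the vertices in the clique reductions of [5] and [18].

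**Proof of Theorem 1:**

We begin with Gomory's group formulation [7]. Add a slack item 0 with $a_0=1$ and $c_0=0$. The *loss* of item $i$ is $d_i=\rho a_i-c_i\ge0$, so $d_0=\rho$ and $d_1=0$. Instances will be specified by giving $\rho$, the weights and the losses.

A *pattern* is a nonnegative integer vector $x$ indexed by $0,2,3,\dots,n$. Its weight is $ax$, its loss is $dx$, and its residue is $ax$ modulo $a_1$. Items in a pattern are always counted with multiplicity. Eliminating $x_1$ gives
$$\rho b-F(b)=\min\{dx:\ x\text{ a pattern},\ ax\le b,\ ax\equiv b\pmod{a_1}\}.\tag{1}$$
Call a pattern *reduced* if it minimizes $(dx,ax)$ lexicographically among the patterns of its residue.

**Lemma 1:** The number $b^*$ is the largest weight of a reduced pattern. Every subpattern of a reduced pattern is reduced. A reduced pattern has fewer than $a_1$ items.

**Proof:** Let $\ell(b)$ denote the value of (1). It is nonincreasing along each residue class. No optimal solution uses item 1 exactly when $b<a_1$ or $\ell(b)<\ell(b-a_1)$. The last such $b$ in a class is the first at which $\ell$ reaches its minimum over the class. This is the weight of a reduced pattern.

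Improving a subpattern improves the whole pattern, which proves the second claim. Among any $a_1$ items, some nonempty subcollection has residue 0. It is not reduced, because the zero pattern is better. ∎

By Lemma 1, a pattern that is not reduced can be shown to be so by exhibiting a better pattern of polynomial length. Also, $b^*\le B$ if and only if no pattern with fewer than $a_1$ items and weight above $B$ is reduced. Hence the question "Is $b^*\le B$?" is in $\Pi_2^p$.

*Proof of (ii).* The certificate consists of proofs, for each of the $n$ indices $i\ne1$, that the pattern of $\lfloor B/a_i\rfloor+1$ copies of item $i$ is not reduced. This is a form of threshold dominance [2], [3]. If $b^*\le B$, the certificate exists. If it exists, every reduced pattern has $a_ix_i\le B$ for all $i$, so $b^*\le nB$.

For hardness, we use the NP-complete question whether $\beta$ is a nonnegative integer combination of given positive integers $u_1,\dots,u_p\le\beta$; see [13]. Put $n=p+2$, $a_1=\beta+1$, $\rho=2\beta+2$ and $B=a_1^2$. Take items of weight $u_i$ and loss $2u_i$, and a last item of weight $\beta+2^nB$ and loss $2\beta+1$.

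If $\beta$ is such a combination, the last item occurs in no reduced pattern, so $b^*\le B$. If it is not, every pattern of residue $\beta$ that avoids the last item has loss above $2\beta+1$, so $b^*>2^nB$.

*Proof of (i).* We reduce from the $\Pi_2^p$-complete question whether a sentence
$$\Phi:\qquad\forall\xi\in\{0,1\}^k\ \ \exists\eta\ \ \varphi(\xi,\eta)$$
is true, where $\varphi$ is a Boolean formula. Two published constructions are needed.

**Fact 1** (small-bias spaces [1]): For each fixed $\sigma>0$ one can compute, in time polynomial in $k$, the matrix of a linear map $E:\mathbb F_2^k\to\mathbb F_2^M$ such that
$$\Big|\frac1M\sum_{p=1}^M(-1)^{E(\xi)_p}\Big|\le\frac\sigma2\qquad\text{for all }\xi\ne0.$$

**Fact 2** (Zuckerman's dispersers [18]): For every $\delta>0$ there are $\sigma,\mu>0$ with the following property. For every sufficiently large power of two $N$ one can compute, in time polynomial in $N$, an integer $M'\ge N^\mu$ and sets $\Gamma_1,\dots,\Gamma_N\subseteq\{1,\dots,M'\}$. Each set has at most $\delta\log_2N$ elements, and any $\lceil N^\delta\rceil$ of the sets together cover at least $2\sigma M'$ elements.

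(The set size in [18] is $O(\log N/\log(1/\sigma))$, with a constant depending only on $\delta$. Fact 2 is the case in which $\sigma$ is a small constant.)

Fix a rational $\delta$ with $0<\delta\le\varepsilon/5$. Take rational $\sigma$ and $\mu$ from Fact 2, and then $E$ from Fact 1. A *letter* is a pair consisting of a position $p\in\{1,\dots,M\}$ and a bit. Let $Z(\xi)$ be the set of the $M$ letters $(p,E(\xi)_p)$. Call a set $Z$ of letters *certified* if

- its letters occupy at least $\sigma M$ positions, and
- for every $\xi$ with $Z\subseteq Z(\xi)$, some $\eta$ satisfies $\varphi(\xi,\eta)$.

If $\Phi$ is true, every set occupying at least $\sigma M$ positions is certified. If $\xi$ is a counterexample to $\Phi$, no subset of $Z(\xi)$ is certified.

**Lemma 2:** One can construct in polynomial time an integral system $Cz=f$ in $S\ge2M$ variables with two properties. All its nonnegative integer solutions are (0,1)-vectors. Their restrictions to the first $2M$ variables are exactly the incidence vectors of the certified sets.

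**Proof:** Let $Z$ occupy at least $\sigma M$ positions. Let $W$ be the space of all $\xi$ for which $E(\xi)$ vanishes at these positions. Average $(-1)^{E(\xi)_p}$ over all $\xi\in W$ and all $p$. The result is the fraction of positions at which all of $E(W)$ vanishes, so it is at least $\sigma$. By Fact 1 it is at most $1/|W|+\sigma/2$. Thus $|W|\le2/\sigma$.

The set of $\xi$ with $Z\subseteq Z(\xi)$ is empty or a coset of $W$, so Gaussian elimination lists it in polynomial time. One can then guess an $\eta$ for each member. Hence we can construct a polynomial-size circuit of NAND gates that accepts $Z$, for some value of its auxiliary inputs, exactly when $Z$ is certified.

Give each wire a variable. For a gate with inputs $z_1,z_2$ and output $z_3$, write $z_1+z_2+2z_3-z_4=2$ with a new variable $z_4$. For each of these variables $z_j$, add a variable $\bar z_j$ and the equation $z_j+\bar z_j=1$. Finally, set the output variable equal to 1. ∎

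Let $N$ be the least power of two, beyond the point from which Fact 2 applies, with $N^\mu\ge M$ and $N^\delta\ge S+6$. It is polynomial in the length of $\Phi$. Put
$$t=\lceil N^\delta\rceil,\qquad\Lambda=S+t(M+1)+1.$$
Reduce the elements of each $\Gamma_v$ modulo $M$, so that they become positions. A position has at most $2M'/M$ preimages. Therefore any $t$ of the sets now cover at least $\sigma M$ positions.

We first describe the items other than 0 and 1 as columns of a matrix $G$. There is one row for each *key* $v\in\{1,\dots,N\}$ and one row for each letter. Each key also has a private block of rows, one for each equation of $Cz=f$. Unspecified entries are zero.

| Item | Column | Loss |
|---|---|---|
| Heavy item $(v,\pi)$, for each $\pi:\Gamma_v\to\{0,1\}$ | 1 at key $v$ and at each letter $(p,\pi(p))$ | $\Lambda$ |
| Pair item, for any two heavy items with the same key, possibly equal | The sum of their columns | 1 |
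| Key filler, for each key | 1 at that key | $\Lambda+1$ |
| Letter filler, for each letter | 1 at that letter | 1 |
| Starter $v$ | 1 at key $v$, and $-f$ in block $v$ | 1 |
| Test item $(v,j)$, for $1\le j\le S$ | Column $j$ of $C$ in block $v$, and 1 at the $j$th letter if $j\le2M$ | 1 |

The private blocks are essential. A single shared starter could be used $h>1$ times, and an integer solution of $Cz=hf$ need not describe a certified set. Here each use of a starter consumes that starter's own key.

Let $G$ have $R$ rows and largest absolute entry $\kappa$. Put
$$q=2N\Lambda\kappa+1,\qquad a_1=q^R,\qquad H=a_1^2,\qquad\rho=N\Lambda+2,\qquad B=tH.$$
An item with column $g$ receives as its weight the representative of $\sum_jg_jq^{j-1}$ modulo $a_1$ in $\{1,\dots,a_1\}$, increased by $H$ if the item is heavy. All profits $\rho a_i-d_i$ are positive, and only item 1 has loss zero. Collections of items with the same column sum have the same residue.

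**Case 1: $\Phi$ is true.** A reduced pattern cannot contain two heavy items with the same key, since their pair item has smaller loss.

Suppose it contains $t$ heavy items with distinct keys. Their letters form a certified set $Z$. Let $z$ be a corresponding solution of $Cz=f$, and let $v$ be one of the $t$ keys. Replace the $t$ heavy items by

- starter $v$ and the test items $(v,j)$ with $z_j=1$,
- key fillers for the other $t-1$ keys, and
- letter fillers for all occurrences of each letter after its first.

The column sum is unchanged. The new items have total loss at most
$$1+S+(t-1)(\Lambda+1)+tM=t\Lambda-1,$$
which is a contradiction. So every reduced pattern has at most $t-1$ heavy items. By Lemma 1,
$$b^*\le(t-1)H+a_1^2=B.$$

**Case 2: $\Phi$ is false.** Let $\xi$ be a counterexample. Let $x$ consist of the $N$ heavy items $(v,\pi)$ in which $\pi$ is the restriction of $E(\xi)$ to $\Gamma_v$. Let $x'$ be a reduced pattern of the same residue.

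The loss of $x'$ is at most $N\Lambda<\rho$. So $x'$ has no slack item and has at most $N\Lambda$ items. The entries $w_j$ of $Gx-Gx'$ therefore satisfy $|w_j|<q$ and $\sum_jw_jq^{j-1}\equiv0\pmod{q^R}$. Reducing modulo $q,q^2,\dots$ in turn shows that they all vanish. Thus $Gx'=Gx$.

The key rows and letter rows of $G$ are nonnegative, and $Gx$ has entry 1 at every key. Hence $x'$ has no pair item, and each key is supplied by exactly one heavy item, key filler or starter.

Suppose starter $v$ is used. The multiplicities of the test items $(v,j)$ then solve $Cz=f$ and describe a certified set $Z$. Every letter of $Z$ has a positive entry in $Gx$, so $Z\subseteq Z(\xi)$. This is impossible.

Each key therefore costs $\Lambda$ or $\Lambda+1$. Since the total loss is at most $N\Lambda$, all $N$ keys are supplied by heavy items. Thus $b^*\ge NH=(N/t)B$.

It remains to compare $N/t$ with the number of items. We have
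$$n\le1+N^{1+\delta}+N^{1+2\delta}+N+2M+N(S+1)\le N^{1+3\delta},$$
and consequently
$$N/t>N^{1-2\delta}\ge n^{1-5\delta}\ge n^{1-\varepsilon}.$$
All the numbers constructed have polynomial length. This proves Theorem 1. ∎

## 3. A proof that right-hand sides of nearly quadratic size are needed

The property of $b^*$ singled out in [12] is computational, and it makes sense without periodicity. Call a bound $B(a,c)$ *sufficient* if some polynomial-time algorithm computes $F(b)$ from $a$, $c$ and $b$, given an oracle for the values $F(b')$ with $b'\le B(a,c)$. The oracle answers only for the same $a$ and $c$. By (b), the bound $\alpha^2$ is sufficient.

**Theorem 2:**

(i) For every fixed positive integer $t$, the bound $\alpha^2/L^t$ is sufficient.

(ii) For every fixed $0<\varepsilon<1$ there is a class of pairs $(a,c)$ on which $F(b)$ is computable in polynomial time for all $b\le\alpha^{2-\varepsilon}$, but is NP-hard to compute for $b\le\alpha^2$. Hence $\alpha^{2-\varepsilon}$ is not sufficient unless P = NP.

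(iii) Assume ETH. If $\log K(L)/\log L\to\infty$, then $\alpha^2/K(L)$ is not sufficient.

It is classical that $b^*$ itself can be close to $\alpha^2$: take $c=a=(\alpha-1,\alpha)$. The tightness of periodicity bounds is studied in [10]. A large $b^*$ does not limit other reductions, however, and the example just given is easy for every $b$. We need an instance in which all the hardness is postponed. The exchange argument for (i) is of the kind used by Gomory [7] and by Eisenbrand and Shmonin [4].

**Proof of Theorem 2:**

*Proof of (i).* Assume $n\ge2$ and put $K=L^t$. If $\alpha<3n^2K^2$, periodicity and dynamic programming solve the problem in polynomial time. Otherwise put $\mu=\lfloor\alpha/(nK)\rfloor$, so that $\mu\ge1$ and $(\mu+1)^2>3\alpha$.

Let $x$ be the lexicographically largest optimal solution. There is no nonzero integer vector $v$ with $av=0$ and $|v_i|\le x_i$ for all $i$. Indeed, both $x+v$ and $x-v$ would be optimal, and one of them would be lexicographically larger than $x$.

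It follows that at most one entry of $x$ is $\alpha$ or more, since otherwise we could take $v_i=a_j$ and $v_j=-a_i$. It also follows that at most two entries are $\mu$ or more. For on any three coordinates, the $(\mu+1)^3$ vectors with entries in $\{0,\dots,\mu\}$ have at most $3\mu\alpha+1$ different weights. Two of them have equal weight, and their difference would serve as $v$.

Let $x_i$ be the largest entry and $x_j$ the next largest. Put $h=\lfloor x_j/\mu\rfloor$, so $h\le2nK$. The unused capacity is less than $\alpha$, and hence
$$b-h\mu a_j-x_ia_i\le(n-1)\mu\alpha+\alpha\le n\mu\alpha\le\alpha^2/K.$$
Let $q\ge0$ be the least integer for which $b'=b-h\mu a_j-qa_i\le n\mu\alpha$. Then $q\le x_i$, so
$$F(b)=h\mu c_j+qc_i+F(b').$$
For every other triple $(i,j,h)$ giving $b'\ge0$, the same expression is at most $F(b)$. The algorithm returns the maximum over the $O(n^3K)$ triples.

*The example.* Let $u_1,\dots,u_p\le\beta$ be positive integers, divided into $k$ classes numbered $0,\dots,k-1$. Let $g(y)$ be the largest nonnegative integer combination of all the $u_i$ that does not exceed $y$. Define $g_j(y)$ in the same way using class $j$ alone. For an integer $T\ge2$, put
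$$m=\beta+1,\qquad Q=m^k,\qquad\theta=1+m+\dots+m^{k-1},\qquad N=TQ,\qquad\rho=2kQ.$$
Put also $r_j=T(m^j+\dots+m^{k-1})$ for $0\le j<k$, and $r_k=0$. Then $\theta$ and $Q$ are coprime, $N\ge2m$, and for $0\le j<k$,
$$T\theta m^j\equiv r_j\pmod N,\qquad mr_j-r_{j+1}=N,\qquad\frac Nm\le r_j<\frac N{m-1}.\tag{2}$$
The items are as follows.

| Item | Weight | Loss |
|---|---|---|
| Item 1 | $N$ | 0 |
| Item 2 | $N+1$ | 1 |
| Filler of class $j$ | $T\theta m^j$ | $r_j$ |
| Special item, for each $u_i$ in class $j$ | $u_iT\theta m^j$ | $u_ir_j-u_i$ |

All profits are positive, only item 1 has loss zero, and $T\le\alpha\le TQ^2$.

**Lemma 3:** In this instance the following hold.

(A) For $b\le\alpha^2/Q^4$, the value $F(b)$ can be computed in polynomial time from one value $g_j(y_j)$ for each class $j$. The arguments satisfy $y_j\le\beta$ and are computable in polynomial time.

(B) For $b=\alpha N-1$, we have $F(b)=\rho b-(N-1)+g(\beta)$.

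**Proof:** Count a filler as one unit of its class, and the special item for $u_i$ as $u_i$ units. In a given solution let $y_j$ be the number of units of class $j$, and let $U_j\le y_j$ be the number that come from special items. Class $j$ then has weight $T\theta m^jy_j$ and loss $r_jy_j-U_j$.

(A) Here $b\le T^2\le NT/2$, so every feasible solution has $x_2\le T/2$. Its weight is $Tw+x_2$, where
$$w=Q(x_1+x_2)+\theta\sum_jm^jy_j.$$
Let $\bar w$ be the largest nonnegative integer combination of $Q$ and $\theta$ that does not exceed $b/T$. Finding $\bar w$ is a two-variable knapsack problem and takes polynomial time [9]. There is a unique expression
$$\bar w=Qh+\theta z,\qquad h\ge0,\quad0\le z<Q,$$
and the Euclidean algorithm finds it.

First, every optimal solution has $w=\bar w$. To see this, take $h$ copies of item 1, and take fillers according to the base-$m$ digits of $z$. By (2), the profit exceeds $\rho T\bar w-kN$. A solution with $w<\bar w$ has profit at most $\rho(T\bar w-T/2)=\rho T\bar w-kN$.

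Second, every optimal solution has $y_j<m$ for all $j$. Suppose that $y_j=qm+y'$ with $q\ge1$ and $0\le y'<m$. Replace all items of class $j$ by $y'$ fillers of class $j$ and $q$ fillers of class $j+1$. When $j=k-1$, use $q\theta$ copies of item 1 in place of the latter. The weight is unchanged. By (2), the loss falls by $qN-U_j$, which is positive because $U_j\le y_j<2qm\le qN$.

Thus in an optimal solution the $y_j$ are the base-$m$ digits of $z$, and $x_1+x_2=h$. The remaining choices are independent of one another. The best value of $U_j$ is $g_j(y_j)$. Each exchange of item 1 for item 2 uses one more unit of capacity and gains $\rho-1$. Therefore
$$F(b)=\rho T\bar w+(\rho-1)\min\{h,\ b-T\bar w\}-\sum_j\big(r_jy_j-g_j(y_j)\big).$$

(B) We evaluate (1). For a pattern of residue $-1$, put
$$R=x_0+x_2+\sum_jr_jy_j,\qquad U=\sum_jU_j.$$
Its loss is at least $R-U$. By (2), $R\equiv-1\pmod N$ and $U\le\sum_jy_j\le mR/N$.

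If $R\ge2N-1$, the loss is at least $R/2>N-1$. If $R=N-1$, then $U<m$. In that case $U\le g(\beta)$, and the loss is at least $N-1-g(\beta)$.

To attain this value, choose special items with $U=g(\beta)$ and no fillers or slack. By (2), $\sum_jr_jy_j<N$. Add copies of item 2 until $R=N-1$. The pattern has at most $N-1$ items, so its weight is at most $\alpha(N-1)\le b$. Its loss is $N-1-g(\beta)$. ∎

We now choose the $u_i$. The textbook reduction from 3-SAT gives a (0,1) subset sum problem with $s$ numbers $v_0,\dots,v_{s-1}$ of $O(s)$ bits and a target $\tau\le\sum_jv_j$, where $s$ is linear in the number of clauses. A standard device removes the (0,1) restriction. Put
$$V=1+s\sum_jv_j,\qquad P=s2^sV,\qquad\beta=sP+(2^s-1)V+\tau,$$
and let the $u_i$ be the $2s$ numbers $P+2^jV$ and $P+2^jV+v_j$ for $0\le j<s$.

A combination of value at most $\beta$ has at most $s$ terms. A combination of value $\beta$ has exactly $s$ terms, and their powers of two sum to $2^s-1$. Each $j$ must then occur once, since $2^s-1$ is not a sum of fewer than $s$ powers of two. Hence $g(\beta)=\beta$ if and only if the formula is satisfiable. Note that $\log\beta=O(s)$.

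*Proof of (ii).* Put each $u_i$ in its own class, so that $k=2s$ and each $g_j$ is evaluated by one division. Take $T=Q^{\lceil4/\varepsilon\rceil}$. The instance has polynomial length, and its parameters can be read from the ordered list of weights and profits. Since $\alpha\ge T$, we have $\alpha^{2-\varepsilon}\le\alpha^2/Q^4$. Lemma 3(A) gives the polynomial algorithm. Since $\alpha N-1\le\alpha^2$, Lemma 3(B) gives the hardness.

*Proof of (iii).* Suppose that $\alpha^2/K(L)$ is sufficient. Fix $k\ge2$, divide the $u_i$ into $k$ classes of size at most $\lceil2s/k\rceil$, and choose $T$ with $\log_2T=\lceil2^{s/k}\rceil$. For large $s$,
$$2^{s/k}\le L\le2^{2s/k}\qquad\text{and}\qquad Q=2^{O(ks)}\le L^{O(k^2)}.$$
Hence $K(L)\ge Q^4$ for all large $s$.

Run the assumed algorithm with $b=\alpha N-1$, and answer its oracle calls by Lemma 3(A). Each value $g_j(y)$ with $y\le\beta$ is found by listing the combinations of at most $s$ terms from class $j$. Their number is at most
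$$\binom{s+\lceil2s/k\rceil}{s}=2^{O(s\log k/k)}.$$
By Lemma 3(B), this decides satisfiability in time $2^{O(s\log k/k)}$ for large $s$, and the constant in the exponent does not depend on $k$. Since $k$ is arbitrary, ETH fails. This proves Theorem 2. ∎

## 4. Variations of KSO

Table I lists the results. Its upper half concerns finding $b^*$, and its lower half concerns the reduction of large right-hand sides to small ones.

Problems 2 and 3 describe what a knapsack solver can contribute to finding $b^*$. An oracle for KSO on arbitrary instances answers every NP question. With it, binary search finds the least $B$ for which the certificate in Theorem 1(ii) exists, and then $B\le b^*\le nB$. If a polynomial-time algorithm with this oracle achieved the factor $n^{1-\varepsilon}$, the polynomial hierarchy would collapse to $\mathrm P^{\mathrm{NP}}$. Theorem 1 does not classify factors below $n$ of the form $n^{1-o(1)}$.

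The lower bound for Problem 6 also applies separately to each of the bounds (a) and (b). Bound (b) is at most $\alpha^2$. In the example of Section 3 we have $\rho-\rho'\ge1/\alpha$ and $c_1=\rho N\le Q^2\alpha$, so bound (a) is at most $Q^2\alpha^2$. The proof of Theorem 2(iii) goes through with $K(L)\ge Q^6$ in place of $K(L)\ge Q^4$. Under ETH, therefore, neither bound remains sufficient after division by a function $K(L)=L^{\omega(1)}$.

| Problem Data | Question | Computational Complexity |
|---|---|---|
| *Threshold problems* | *Is $b^*\le B$, or is:* | |
| 1. $a$, $B$, $(c=a)$ | $b^*>B$? | $\Pi_2^p$-complete [14], [16] |
| 2. $a$, $c$, $B$, ($0<\varepsilon<1$ fixed) | $b^*>n^{1-\varepsilon}B$? | $\Pi_2^p$-complete, Theorem 1(i) |
| 3. $a$, $c$, $B$, $(n\le\gamma\le2^n)$ | $b^*>\gamma B$? | NP-complete, Theorem 1(ii) |
| *Optimization problems* | *Find $F(b)$, given an oracle for $F$ up to:* | |
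| 4. $a$, $c$, $b$ | $\alpha^2$ | Polynomial [6], [12] |
| 5. $a$, $c$, $b$, ($t$ fixed) | $\alpha^2/L^t$ | Polynomial, Theorem 2(i) |
| 6. $a$, $c$, $b$, $(K(L)=L^{\omega(1)})$ | $\alpha^2/K(L)$ | Not polynomial under ETH, Theorem 2(iii) |
| 7. $a$, $c$, $b$, ($0<\varepsilon<1$ fixed) | $\alpha^{2-\varepsilon}$ | Not polynomial unless P = NP, Theorem 2(ii) |

Table I.
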